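# The Price of Weight Sharing: Optimal Chain-of-Thought Length for a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen, Joshi and Vardi showed that one neuron, applied autoregressively, simulates any size-$s$ network with the same activation in $O(s^2)$ steps. They asked whether unrestricted simulations can be shorter, and whether sparse networks are cheaper. For ReLU, we answer both questions negatively. Fully connected networks with $L\ge2$ hidden layers of width $W\ge2$ require $\Theta(L^2W^2)$ steps, for every feature map and every neuron dimension. At width two, this is quadratic even in the number of edges. We then determine the optimal length for *every* architecture $G$, up to polylogarithmic factors. It is $m+\mu(G)$, where $m$ counts edges and $\mu(G)$ measures how many edge-disjoint cycles a few directed paths can cover. The activation matters: GELU and sigmoid neurons simulate their networks to any accuracy in $\tilde O(m)$ steps. Our main lower bound comes from comparing integer flows in the network with integer partitions of the generation length.

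## 1 Introduction

An autoregressive model uses the same parameters at every step, whereas a feedforward network has separate parameters on every edge. Chain-of-thought (CoT) generation lets the former imitate the latter by spending steps. Magen, Joshi and Vardi [MJV26] proved that this works even when the next-token predictor is a single neuron. Their simulation of a size-$s$ circuit generates $O(s^2)$ tokens, of which all but $s$ are zeros.

**Question 1 (Optimality).** Is the quadratic generation length inherent, or an artifact of gate-by-gate simulation?

A dense circuit has about $s^2$ weights, so a quadratic cost may seem reasonable there. Deep networks usually have far fewer: width $W$ and depth $L$ give about $LW^2$ weights, while $s^2\approx L^2W^2$.

**Question 2 (Structure).** Which property of an architecture determines the number of steps needed to simulate it?

**Prior work and the remaining gap.** Malach [Mal23] simulated circuits using a different predictor at each step. Joshi et al. [JVB+25] treated a shared predictor, with overhead exponential in the depth. The $O(s^2)$ bound of [MJV26] removed this dependence, and a linear bound is known for depth-two threshold circuits [JMS+26].

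The $\Omega(s^2)$ lower bound of [MJV26] assumes *direct edge alignment*: every gate value must appear as a token, and every internal weight must appear at the corresponding lag. The authors ask whether dropping this assumption helps, and whether the edge count alone can give better bounds. The assumption does matter. Their hard instance is a path, which a ReLU neuron can simulate in $\tilde O(s)$ steps by Theorem 3 below. Parameter counting cannot settle the sparse case either, since it gives no bound above the number of weights.

**Our results.** We answer both questions for ReLU. For a graph $H$, let $\nu(H)$ be the largest number of edge-disjoint cycles in $H$, ignoring directions. For a directed acyclic graph $G$, define
$$\mu(G):=\max_{r\ge1}\ \max_{\text{directed paths }P_1,\dots,P_r}\ \frac{\nu(P_1\cup\dots\cup P_r)^2}{r}.$$

**Theorem 1 (Informal version of Theorems 2 and 3).** *A single ReLU neuron needs $\tilde\Theta(m+\mu(G))$ steps to simulate the ReLU networks with a given architecture $G$ having $m$ internal edges. For fully connected networks with $L\ge2$ hidden layers of width $W\ge2$, it needs $\Theta(L^2W^2)$ steps.*

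The contributions are organized as follows.

- **An unconditional lower bound (Section 3.1).** The generation length in [MJV26] is optimal up to a constant for all $L,W\ge2$. For affine feature maps, the bound holds with polynomially many bits of precision.
- **Every architecture (Section 3.2).** We prove a lower bound for each graph and match it with a new simulation.
- **Implications (Section 4).** Networks with $m$ edges and depth $L$ need only $\tilde O(mL)$ steps. A ReLU predictor that achieves linear generation length in general needs $\Omega(\sqrt s)$ neurons.
- **Other activations (Section 5).** Smooth activations admit $\tilde O(m)$ steps at every depth. Threshold neurons with affine feature maps need $\Omega(s^2)$ steps in the worst case.

The main idea is that a weight at lag $k$ takes $k$ steps to use. Hence the products of weights that a neuron can form in $T$ steps are indexed by partitions of $T$, and there are only $e^{O(\sqrt T)}$ of them.

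## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb 1[\cdot]$ for an indicator. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $s$. Paths are directed and cycles are undirected. Algebraic independence is over $\mathbb Q$.

**Autoregressive neurons.** We use the model of [MJV26]. A feature map $\phi:[0,1]^n\to\mathbb R^{n'}$ produces the prompt. At each step, a neuron of dimension $d$ applies $\sigma$ to a fixed affine function of the last $d$ tokens and appends the result. If $w_k$ is the weight of the $k$-th most recent token, the generated tokens satisfy
$$y_t=\sigma\Big(\alpha_t(x)+\sum_{k=1}^{t-1}w_k\,y_{t-k}\Big),\qquad \alpha_t(x)=\langle u_t,\psi(x)\rangle,\tag{1}$$
where $\psi(x)=(\phi(x),x,1)$ and the vectors $u_t$ depend on the neuron. The output is $y_T$. We call the $\alpha_t$ *forcing terms*. Our lower bounds allow arbitrary $u_t$, so they apply in every dimension. For upper bounds we use the following converse.

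**Observation 1.** *There is an affine feature map, depending only on $n$ and $T$, under which every recurrence (1) with affine forcing terms and at most $T$ steps is generated by a neuron of dimension $O(nT)$.*

Indeed, put $x_i$ at position $(i+1)T$ from the right for $0\le i\le n$, with $x_0=1$ and zeros elsewhere. At step $t$ it meets the weight at lag $(i+1)T+t-1$. These lags are distinct and at least $T$, so their weights can be chosen freely.

**Architectures.** An *architecture* is a simple directed acyclic graph $G=(V,E)$ on $s\ge2$ non-input nodes, each of which has a path to a designated output node. Put $m=|E|$. A *$G$-circuit* computes
$$C_v(x)=\sigma\Big(\alpha_v(x)+\sum_{(u,v)\in E}a_{uv}C_u(x)\Big),$$
with real weights $a_e$ and affine functions $\alpha_v$. As in [MJV26], any node may read the input. For a path $P$, write $a^P=\prod_{e\in P}a_e$.

An *$(L,W)$-network* has one scalar input, $L$ fully connected hidden layers of $W$ ReLU gates, and one ReLU output gate. It has no skip connections, and its size is $s=LW+1$.

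**Optimal generation length.** Let $T_\sigma(G)$ be the least $T$ with the following property. For every $n$ there is a feature map under which every $G$-circuit on $[0,1]^n$ is approximated uniformly, to any desired accuracy, by neurons running for at most $T$ steps. This covers both the exact and the approximate simulations of [MJV26], which give $T_\sigma(G)=O(s^2)$.

## 3 Generation Length of a Single ReLU Neuron

We first treat fully connected networks and then general architectures. Section 3.3 outlines the proofs, which appear in Appendices C and D.

### 3.1 Fully Connected Networks Require Quadratically Many Steps

**Theorem 2.** *Let $L,W\ge2$, and call a ReLU recurrence (1) short if it has fewer than $L^2W^2/14000$ steps.*

1. ***Arbitrary feature maps.*** *For every feature map $\phi$, there are an $(L,W)$-network $C$ and $\varepsilon>0$ such that every short recurrence differs from $C$ by more than $\varepsilon$ on some input.*
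2. ***Polynomial precision.*** *There is an $(L,W)$-network $C$, with rational parameters of $\mathrm{poly}(s)$ bits, such that every short recurrence with affine forcing terms differs from $C$ by at least $2^{-\mathrm{poly}(s)}$ on some input.*

Taking $W=2$ gives networks with $O(s)$ edges that require $\Omega(s^2)$ steps. Thus the edge count alone gives no improvement on the quadratic bound.

**Remark 1 (Feature maps).** In the first part, $\phi$ may be discontinuous and of any finite length. It must be chosen before $C$, since otherwise $\phi=C$ makes the problem trivial. In the second part, the affine feature map may depend on $C$. The feature maps of [MJV26] are affine.

### 3.2 The Optimal Length for Every Architecture

**Theorem 3.** *For every architecture $G$,*
$$\max\Big\{\frac m3,\ \frac{\mu(G)}{42}\Big\}\ \le\ T_{\mathrm{ReLU}}(G)\ \le\ \tilde O\big(m+\mu(G)\big).$$
*The upper bound is attained by an exact simulation, with an affine feature map and dimension $O(nT)$, where $T$ is its length.*

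Consequently, nonlinear feature maps, larger dimension and vanishing error together save at most polylogarithmic factors on any architecture. For trees, $\mu(G)=0$, and the optimal length is $\tilde\Theta(s)$.

### 3.3 Proof technique: flows versus partitions

For a fixed activation pattern, the slope of $y_T$ is a sum of monomials $b_{k_0}w_{k_1}\cdots w_{k_j}$ with $k_0+\dots+k_j=T$. Here $b_t$ is the slope of $\alpha_t$. Hence all slopes lie in a rational vector space of dimension $e^{O(\sqrt T)}$. A width-two network can have $2^L$ rationally independent slopes, which forces $T=\Omega(L^2)$.

To capture the width, we consider products of $r$ slopes. For the neuron, these span dimension $e^{O(\sqrt{rT})}$. For the network, they give one independent monomial for each integer flow of value $r$. Rerouting a flow around $\nu$ edge-disjoint cycles produces $2^\nu$ flows, so $T=\Omega(\nu^2/r)$.

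For the upper bound, rescaling the gates removes the weights on a spanning forest. We divide the remaining edges into a few classes so that paths visit large classes only rarely. A Fourier transform turns simultaneous multiplication by all weights in a class into one convolution, which a shared neuron can perform in near-linear time.

## 4 Implications for Architectures and Larger Predictors

**Depth and width.** The parameter $\mu$ is easy to estimate in common cases. Proofs for this section and the next are in Appendix E.

**Corollary 1.** *If $G$ has depth $L$, then $T_{\mathrm{ReLU}}(G)=\tilde O(mL)$. If $G$ consists of $L\ge2$ fully connected layers of widths $W_1,\dots,W_L\ge2$ and an output node, then*
$$T_{\mathrm{ReLU}}(G)=\tilde\Theta\Big(\Big(\sum_{\ell<L}\sqrt{W_\ell W_{\ell+1}}\Big)^2\Big).$$

In particular, sparse networks of polylogarithmic depth have exact simulations of near-linear length, with arbitrary real weights.

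**Predictors with several neurons.** Another question in [MJV26] is whether a simple extension of the neuron achieves linear generation length. Adding a few ReLU gates does not.

**Corollary 2.** *Fix a bounded feature map and $L,W\ge2$. Suppose that every $(L,W)$-network can be simulated to any accuracy in $T$ steps by a next-token predictor that is a ReLU circuit with $h$ gates. Then $h^2T=\Omega(s^2)$.*

## 5 The Role of the Activation

**Smooth activations.** A ReLU neuron must use its lag weights to multiply a variable by a network weight. An activation with curvature can approximately multiply two tokens, so the weight can instead be supplied as a bias.

**Theorem 4.** *Suppose that $\sigma$ is continuous, tends to zero at $-\infty$, and is twice continuously differentiable and not affine on some open interval. Then $T_\sigma(G)=\tilde O(m)$ for every architecture $G$.*

This covers sigmoid, GELU, SiLU and softplus. On deep networks of width two, these activations need $\tilde O(s)$ steps, whereas ReLU needs $\Theta(s^2)$.

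**Threshold activation.** On Boolean inputs some restriction on the feature map is necessary, since a one-hot encoding permits $T=1$.

**Theorem 5.** *For every $s$ there are $n$ and a threshold circuit of size at most $s$ on $\{0,1\}^n$ such that every threshold neuron computing it with an affine feature map takes $\Omega(s^2)$ steps, regardless of its dimension.*

So the Boolean bound of [MJV26] is also optimal as a function of $s$ alone. The proof uses large weights and a very large $n$.

## 6 Conclusion and Future Directions

The optimal CoT length of a ReLU neuron is determined, up to polylogarithmic factors, by the edges and cycles of the simulated architecture. For fully connected networks of uniform width at least two, with at least two hidden layers, the Sidon-set simulation has optimal length up to a constant.

Our ReLU lower bounds concern exact or high-precision simulation, and they do not exclude shorter simulations at low precision. It would be interesting to find the precision at which the quadratic cost begins. We also do not know whether the polylogarithmic factors in Theorem 3 are needed.

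## References

- [DMM26] I. Doron-Arad, I. Mehalel, E. Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.
- [EP62] P. Erdős, L. Pósa. On the maximal number of disjoint circuits of a graph. *Publ. Math. Debrecen* 9, 1962.
- [ET41] P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.* 16, 1941.
- [JMS+26] N. Joshi, R. Magen, N. Srebro, N. Tsilivis, G. Vardi. Learning to think from multiple thinkers. arXiv:2604.24737, 2026.
- [JVB+25] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.
- [KM26] N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
- [Mal23] E. Malach. Auto-regressive next-token predictors are universal learners. arXiv:2309.06979, 2023.
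- [MJV26] R. Magen, N. Joshi, G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
- [Pin99] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- [PR93] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.
- [SS97] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* 6, 1997.
- [ST83] D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.
- [Tel16] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- [VB81] L. Valiant, G. Brebner. Universal schemes for parallel communication. STOC, 1981.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## Appendix A. Technical Preliminaries

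The *cycle rank* $\beta(H)$ of a graph is the dimension of its cycle space. Equivalently, it is the number of edges outside a maximal forest. Besides Ramsey's theorem, we use three published results.

**Fact 1** ([ET41], in the form proved in [MJV26]). For every $h$ there are integers $1\le\pi_1<\dots<\pi_h\le4h^2$ whose differences $\pi_q-\pi_{q'}$, for $q\ne q'$, are distinct.

**Fact 2** ([EP62]). Every graph $H$ satisfies $\beta(H)=O\big(\nu(H)\log(2+\nu(H))\big)$.

**Fact 3** ([War68, PR93]). Any $K$ real polynomials of degree at most $D$ in $k$ variables realize at most $(O(DK))^k$ sign patterns in $\{-,0,+\}^K$.

Give each of the variables $w_k,b_k,b'_k$ degree $k$. Let $\mathcal H_N$ be the rational span of the monomials of total degree $N$ in this grading. A product of $r$ elements of $\mathcal H_T$ lies in $\mathcal H_{rT}$. The following is the standard estimate for partitions.

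**Lemma 1.** $\dim\mathcal H_N\le\exp(\pi\sqrt{2N})$.

*Proof.* For every $\tau>0$, we have $\dim\mathcal H_N\le e^{N\tau}\prod_{k\ge1}(1-e^{-k\tau})^{-3}$. Moreover,
$$-\sum_{k\ge1}\ln(1-e^{-k\tau})=\sum_{j\ge1}\frac1{j(e^{j\tau}-1)}\le\frac{\pi^2}{6\tau}.$$
Take $\tau=\pi/\sqrt{2N}$. ∎

## Appendix B. Related Work

Bounding the dimension spanned by $r$-fold products is the method of Shoup and Smolensky [SS97] for linear circuits. Krishnan and Mossel [KM26] bound the rational dimension of a ReLU network's outputs by counting paths, and derive depth lower bounds. Our argument combines this kind of dimension count with the grading by lag, which is specific to a shared autoregressive predictor. The hard networks in Theorem 2 are perturbed sawtooth networks, as in [Tel16].

The last stage of our simulation applies the Sidon-set and suppression ideas of [MJV26] periodically. Doron-Arad, Mehalel and Mossel [DMM26] also use residue classes to interleave several update rules in one neuron. We further borrow heavy and light edges from [ST83], routing through a random intermediate point from [VB81], and the standard approximation of powers by finite differences [Pin99].

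## Appendix C. Lower Bounds

Throughout this appendix, $\sigma=\mathrm{ReLU}$. A recurrence can be lengthened by prefixing steps with zero forcing terms. It therefore suffices to rule out the largest $T$ in each stated range.

Call a finite real vector $(z_i)$ *$T$-attainable* if it lies in the closure of the image of a polynomial map $(p_i)$ on $\mathbb R^{3T}$ with every $p_i\in\mathcal H_T$. Rational linear maps preserve attainability.

The *pattern* of a recurrence at $x$ is $A=\{t:y_t(x)>0\}$. Expanding (1) gives
$$y_T(x)=\sum_{\substack{t_1<\dots<t_j=T\\ t_1,\dots,t_j\in A}}\alpha_{t_1}(x)\,w_{t_2-t_1}\cdots w_{t_j-t_{j-1}}.\tag{2}$$
Replacing each $\alpha_t(x)$ by $b_t$ defines a polynomial $p_A\in\mathcal H_T$.

### C.1 Slopes and flows

The first lemma handles arbitrary feature maps and vanishing errors together.

**Lemma 2.** *For every feature map there is an open cube $B\subset[0,1]^n$ with the following property. Let $C$ be a pointwise limit of outputs of $T$-step recurrences. Suppose $C$ is affine on each of the nonempty open sets $O_1,\dots,O_N\subset B$, with derivative $\kappa_i$ in direction $(1,\dots,1)$ on $O_i$. Then $(\kappa_i)$ is $T$-attainable.*

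*Proof.* Call a set of rational points of $[0,1]^n$ *thick* if its closure has nonempty interior. In any finite partition of a thick set, some part is thick.

Choose a thick set $X$ that minimizes the dimension of $\Psi=\operatorname{span}\psi(X)$. Every thick subset of $X$ then spans the same space. Let $B$ be an open cube in the closure of $X$. Since $X$ affinely spans $\mathbb R^n$, there is $\xi\in\Psi$ whose last $n+1$ coordinates are $(1,\dots,1,0)$.

Take a sequence of recurrences converging to $C$. As $X$ is countable, we may pass to a diagonal subsequence along which the pattern at each $x\in X$ is eventually constant. Each set $X\cap O_i$ is thick. It therefore has a thick subset whose points share one eventual pattern $A_i$.

For each $i$, write $\xi=\sum_jc_j\psi(x^{j})$ using finitely many points $x^j$ of this subset. For each recurrence in the sequence, set $b_t=\langle u_t,\xi\rangle$, which does not depend on $i$. By (2), eventually
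$$\sum_jc_j\,y_T(x^j)=p_{A_i}(b,w).$$
The left side tends to $\sum_jc_jC(x^j)$. This equals $\kappa_i$, because $\sum_jc_j=0$ and $\sum_jc_jx^j=(1,\dots,1)$. ∎

**Lemma 3.** *Let $P_1,\dots,P_r$ be paths to the output whose union contains $\nu$ edge-disjoint cycles, and let $T<\nu^2/(42r)$. Let $\mathcal P$ be the set of paths to the output that start where some $P_i$ starts.*

*For every family $(p_P)_{P\in\mathcal P}$ in $\mathcal H_T$, there is a polynomial $Q$ such that:*

- *$Q$ has at most $2^\nu$ monomials, each of degree $r$, with rational coefficients in $[-1,1]$;*
- *$Q((p_P)_P)$ vanishes identically;*
- *the polynomial $f(a)=Q((a^P)_P)$ has a coefficient of absolute value $1$.*

*In particular, $(a^P)_{P\in\mathcal P}$ is not $T$-attainable when the $a_e$ are algebraically independent.*

*Proof.* Let $g\in\mathbb Z^E$ count how many of the $P_i$ use each edge. Traverse each of the $\nu$ cycles in some direction, and let $\chi_1,\dots,\chi_\nu\in\{0,\pm1\}^E$ be their signed indicator vectors. For $I\subseteq[\nu]$, put $g_I=g+\sum_{i\in I}\chi_i$.

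These $2^\nu$ vectors are distinct. They are nonnegative, because the cycles are edge-disjoint and $g\ge1$ on them. Each has the same net outflow as $g$ at every node. Since $G$ is acyclic, $g_I$ decomposes into a multiset $\mathcal D_I$ of $r$ paths from $\mathcal P$.

The products $\prod_{P\in\mathcal D_I}p_P$ lie in $\mathcal H_{rT}$. By Lemma 1, this space has dimension less than $e^{\pi\nu/\sqrt{21}}<2^\nu$. So the products satisfy a rational linear relation with coefficients $c_I$, which we scale so that $\max_I|c_I|=1$. Set
$$Q(Y)=\sum_Ic_I\prod_{P\in\mathcal D_I}Y_P.$$
Then $f(a)=\sum_Ic_I\prod_ea_e^{g_I(e)}$, and these monomials are distinct.

Finally, $Q$ vanishes on the closure of the image of $(p_P)$, whereas $f(a)\ne0$ for algebraically independent weights. ∎

### C.2 Proof of the lower bound in Theorem 3

Let $T=T_{\mathrm{ReLU}}(G)$. Take $n=s$, index the input coordinates by $V$, and fix a feature map that achieves $T$. Let $x^0$ be the center of the cube $B$ from Lemma 2. Set $\alpha_v(x)=x_v-x^0_v$, and choose algebraically independent weights with $|a_e|<1/(4s)$.

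For $S\subseteq V$ and small $\delta>0$, consider the point of $B$ at which $\alpha_v=\delta$ for $v\in S$ and $\alpha_v=-\delta$ otherwise. By induction in topological order, each gate value is at most $2\delta$, and the incoming edges of a gate contribute at most $\delta/2$ in absolute value. Thus exactly the gates in $S$ are active near this point. The derivative there in direction $(1,\dots,1)$ is
$$\kappa_S=\sum_{P:\,V(P)\subseteq S}a^P,$$
where $P$ ranges over paths to the output, including the path with no edges.

A path in a simple acyclic graph is determined by its vertex set. Möbius inversion therefore expresses each $a^P$ as an integer combination of the $\kappa_S$. By Lemma 2, the vector $(a^P)$ is $T$-attainable.

Extending paths to the output cannot decrease $\nu$, so Lemma 3 gives $T\ge\mu(G)/42$.

Each $a_e$ is a ratio of two path products, so $(a^P)$ has transcendence degree $m$. Any $3T+1$ rational polynomials in $3T$ variables satisfy a nonzero rational polynomial relation, and this relation persists on the closure of their image. Hence $m\le3T$. ∎

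### C.3 Proof of Theorem 2

**Construction of the network.** Put $c_1=W$ and $c_i=2W(-1)^{i-1}$ for $2\le i\le W$. Define
$$z_1=x,\qquad z_{\ell+1}=\sum_{i=1}^Wc_i\,\mathrm{ReLU}\Big(z_\ell-\frac{i-1}W\Big),$$
with output $\mathrm{ReLU}(z_{L+1})$. This is an $(L,W)$-network in which every edge leaving the $i$-th gate of a hidden layer has weight $c_i$.

Each layer maps every interval $(\frac{k-1}W,\frac kW)$ affinely onto $(0,1)$. Hence, for each $k\in[W]^L$, there is an open interval of length $W^{-L}$ on which the output gate is active and the active gates of layer $\ell$ are exactly $1,\dots,k_\ell$. Let $I_k$ be its closed middle third.

On the full interval, every preactivation has constant sign and slope at least $1$ in absolute value. On $I_k$ it therefore has absolute value at least $W^{-L}/3$. Near these weights, the preactivations are $2^{\mathrm{poly}(s)}$-Lipschitz in the weights. So there is $\eta=2^{-\mathrm{poly}(s)}$ such that changing each internal weight by at most $\eta$ preserves all activation patterns on the $I_k$.

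For such weights $a$, the slope on $I_k$ is
$$\kappa_k=\sum_{i_1\le k_1,\dots,i_L\le k_L}a^{P(i)},$$
where $P(i)$ visits gate $i_\ell$ of each layer $\ell$ and then the output. Taking differences in each coordinate writes every $a^{P(i)}$ as a signed sum of at most $2^L$ slopes.

The $r=W^2$ paths $P(i,j,i,j,\dots)$ cover all edges between hidden layers. Their union contains $\nu=(L-1)\lfloor W/2\rfloor^2$ edge-disjoint four-cycles. Since $L-1\ge L/2$ and $\lfloor W/2\rfloor\ge W/3$,
$$\frac{\nu^2}{42r}\ge\frac{L^2W^2}{13608}.$$
Thus Lemma 3 applies to every short length $T$, with $\mathcal P=\{P(i):i\in[W]^L\}$.

**Arbitrary feature maps.** Choose algebraically independent weights within the allowed perturbation. Precompose the network with a rational affine map, so that all the intervals $I_k$ move into the interval $B$ of Lemma 2. This preserves the architecture and multiplies the slopes by a common nonzero rational.

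If this network were a limit of short recurrences, Lemma 2 would make $(a^P)_{P\in\mathcal P}$ attainable, contradicting Lemma 3. It therefore has positive uniform distance from the set of short recurrences.

**Polynomial precision.** Now write $\alpha_t(x)=b_tx+b'_t$. Perturb each weight independently and uniformly within $\pm\eta$. Use the $2W^L$ endpoints of the intervals $I_k$ as test points.

The pattern at a test point is determined by the signs of fewer than $2^T$ polynomials in $(w,b,b')$, of ordinary degree at most $T$. There is one polynomial for each step and each possible set of earlier active steps. By Fact 3, only $2^{\mathrm{poly}(s)}$ lists of patterns occur on the test points.

Fix such a list. By (2), the output at each test point is a fixed element of $\mathcal H_T$. Divided differences, followed by the signed sums above, give polynomials $p_P\in\mathcal H_T$ that depend only on the list. If a recurrence with this list has error at most $\varepsilon\le1$, its parameters satisfy $|p_P-a^P|\le2^{\mathrm{poly}(s)}\varepsilon$. The polynomial $f$ supplied by Lemma 3 then satisfies
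$$|f(a)|\le2^{\mathrm{poly}(s)}\varepsilon.\tag{3}$$

We next bound $|f(a)|$ from below. Write $\|\cdot\|$ for the largest absolute coefficient. A nonzero univariate polynomial $g(z)=c\prod_j(z-\zeta_j)$ satisfies $\|g\|\le|c|\prod_j(1+|\zeta_j|)$. Suppose that $\deg g\le r$, that $|z|\le3W$, and that $z$ has distance at least $\delta\in(0,1]$ from every root. Then $1+|\zeta_j|\le(3W+2)|z-\zeta_j|/\delta$, and so
$$|g(z)|\ge\|g\|\Big(\frac{\delta}{3W+2}\Big)^r.$$
A random weight violates the distance condition with probability at most $r\delta/\eta$.

The polynomial $f$ has degree at most $r$ in each of its $m$ variables. Substitute the variables one at a time, each time applying this bound to a univariate coefficient polynomial of largest norm. This gives
$$|f(a)|\ge\Big(\frac\delta{3W+2}\Big)^{rm}$$
except with probability $mr\delta/\eta$.

For a suitable $\delta=2^{-\mathrm{poly}(s)}$, a union bound gives weights $a$ for which this holds for every list. Then (3) forces $\varepsilon\ge2^{-\mathrm{poly}(s)}$. Rounding $a$ to polynomially many bits changes the network's output by less than half of this bound. ∎

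## Appendix D. Upper Bounds

We first split the edges into classes. We then show how a neuron executes a program containing convolutions, and finally write the circuit as such a program.

### D.1 Partitioning the edges

Put $\lambda=1+\log_2s$. By Fact 2, there is $M=O(\mu(G)\log^2s)$ such that $\beta(H)^2\le rM$ whenever $H$ is a union of $r$ paths.

**Lemma 4.** *For every integer $D\ge1$ there is $F_D\subseteq E$ with $\beta(F_D)\le6M/D$ such that every path has at most $D\lambda$ edges outside $F_D$.*

*Proof.* A *bubble* consists of two distinct paths with the same endpoints and no other common vertex. A *necklace* is a sequence of bubbles in which the end of each reaches, or equals, the start of the next. The bubbles of a necklace are edge-disjoint cycles, and two paths cover all of them.

Start with $H=\emptyset$, and call a bubble *new* if it has an edge outside $H$. While there is a necklace of $D$ new bubbles, add two paths covering it to $H$. Each of these bubbles has its own edge outside the previous $H$, so $\beta(H)$ grows by at least $D$. After $k$ rounds, $kD\le\beta(H)\le\sqrt{2kM}$. The process therefore ends with
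$$k\le2M/D^2,\qquad\beta(H)\le2M/D.$$

For the final $H$, let the *height* of $v$ be the largest length of a necklace of new bubbles whose end reaches or equals $v$, or zero if there is none. Heights lie in $\{0,\dots,D-1\}$. They never decrease along an edge, and they strictly increase across a new bubble.

Let $\mathrm{An}(v)$ consist of $v$ and its ancestors of the same height. Call an edge $(u,v)$ *heavy* if $u$ and $v$ have the same height and $|\mathrm{An}(u)|>|\mathrm{An}(v)|/2$. Let $F_D$ be the set of heavy edges.

A path changes height at most $D-1$ times. While its height is constant, $|\mathrm{An}|$ never decreases, and it at least doubles on each edge outside $F_D$. So the path has at most $D\lambda$ edges outside $F_D$.

Suppose that $v$ has two heavy incoming edges $(u,v)$ and $(u',v)$. Then $\mathrm{An}(u)$ and $\mathrm{An}(u')$ intersect. Let $z$ be their last common vertex in a topological order. Paths from $z$ to $u$ and from $z$ to $u'$ share only $z$, so with the two edges they form a bubble. Its endpoints have equal height, so it is not new. Hence both edges lie in $H$.

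Keeping at most one incoming edge at each node of an acyclic graph leaves a forest. Also, $H$ has at most $2k$ sources. Therefore
$$\beta(F_D)\le\sum_v(\deg^{\rm in}_{F_D}(v)-1)_+\le\sum_v(\deg^{\rm in}_H(v)-1)_+\le\beta(H)+2k\le\frac{6M}D.\qquad∎$$

**Lemma 5.** *The edges can be partitioned into a forest $F$ and $O(\log s)$ classes $E_j$ such that*
$$\sum_j|E_j|\,D_j=\tilde O(m+\mu(G)),$$
*where $D_j$ is the largest number of edges of $E_j$ on one path.*

*Proof.* Let $J=\lceil\log_2s\rceil$. Set $K_0=E$, $K_{J+1}=\emptyset$, and $K_j=\bigcap_{0\le i<j}F_{2^i}$ for $j\in[J]$. Every path has at most $2^j\lambda$ edges outside $K_j$. For $j=J+1$, this holds because paths have fewer than $s$ edges.

Choose a maximal forest in $K_J$, and extend it successively to maximal forests in $K_{J-1},\dots,K_0$. Call the result $F$. Then $|K_j\setminus F|=\beta(K_j)\le12M/2^j$ for $j\ge1$.

Put $E_j=K_j\setminus(K_{j+1}\cup F)$ for $0\le j\le J$, so that $D_j\le2^{j+1}\lambda$. It follows that $|E_0|D_0\le2m\lambda$, and $|E_j|D_j\le24M\lambda$ for $j\ge1$. ∎

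### D.2 From programs to one neuron

An *$h$-lane recurrence* with $R$ rounds has cells $(t,q)\in[R]\times[h]$, evaluated in lexicographic order. Each cell is either *off*, with value zero, or *on*, with value
$$y_{t,q}=\sigma_q\Big(\alpha_{t,q}(x)+\sum_{(t',q')<(t,q)}w^{q,q'}_{t-t'}\,y_{t',q'}\Big).$$
The set of cells that are on does not depend on $x$. One of them is the output.

**Lemma 6.** *Consider such a recurrence with bounded forcing terms and output activation $\sigma$.*

1. *If $\sigma=\mathrm{ReLU}$ and each $\sigma_q$ is ReLU or the identity, its output is computed exactly by a recurrence (1) with $O(h^2R)$ steps.*
2. *If $\sigma$ is as in Theorem 4 and each $\sigma_q$ is $\sigma$, the identity or the square, the same holds up to an arbitrarily small uniform error.*

*In both cases, the new forcing terms are linear combinations of the old ones and the constant $1$.*

*Proof.* After each lane, insert an identity lane that copies it, and let the original lane read its own past from this copy. Now no lane reads itself.

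Next we make all activations equal to $\sigma$. In case 1, add a large constant to the preactivation of each identity cell that is on, making it positive on all inputs. Subtract the resulting constants in the forcing terms of the cells that read it. The identity can then be replaced by ReLU.

In case 2, choose $z_1,z_2$ in the interval of smoothness with $\sigma'(z_1)\ne0$ and $\sigma''(z_2)\ne0$. As $\eta\to0$,
$$\frac{\sigma(z_1+\eta z)-\sigma(z_1)}{\eta\,\sigma'(z_1)}\to z,\qquad\frac{\sigma(z_2+\eta z)+\sigma(z_2-\eta z)-2\sigma(z_2)}{\eta^2\sigma''(z_2)}\to z^2,$$
uniformly on bounded sets. Replace each identity or square lane by two or three $\sigma$-lanes, and let its readers take the displayed combination. An off cell is replaced by off cells. By induction over the cells, the output converges uniformly as $\eta\to0$. Fix a sufficiently small $\eta$.

There are now $h'=O(h)$ lanes. Take $\pi_1,\dots,\pi_{h'}$ from Fact 1, put $K=8h'^2$, and assign cell $(t,q)$ to step $(t-1)K+\pi_q$. For $q\ne q'$, the lag $(t-t')K+\pi_q-\pi_{q'}$ is not divisible by $K$, and it determines $(q,q',t-t')$. Give this lag the weight $w^{q,q'}_{t-t'}$, and give all other lags weight zero.

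At unused steps and off cells, use the forcing term $-A$. In case 1, these steps output zero once $A$ is large. In case 2, their outputs tend uniformly to zero as $A\to\infty$, and the other steps converge by continuity and induction. Stop at the output cell. ∎

A *program* of size $S$ is a sequence of $S$ gates, the last of which is the output. An ordinary gate applies $\sigma$, the identity or the square to the sum of an affine function of $x$ and a linear combination of earlier gates. The terms of this combination are *wires*. Each gate is incident to at most four wires.

A program may also contain disjoint *Toeplitz blocks*. A block consists of $2N$ consecutive gates. The first $N$ are ordinary. The last $N$ have no incoming wires, and hold the product of a real $N\times N$ Toeplitz matrix with the vector of the first $N$.

**Lemma 7.** *A program of size $S$ with $O(\log S)$ distinct wire coefficients and $O(\log S)$ distinct Toeplitz matrices is computed by a recurrence with $S$ rounds and $\mathrm{polylog}(S)$ lanes. Its forcing terms are affine, and it uses only the program's activations and the identity.*

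*Proof.* **Routing.** Put gate $i$ in round $i$, and let $\ell=\lceil\log_2S\rceil$. For each wire from $i$ to $j$, independently choose a uniform $\rho\in\{0,\dots,j-i\}$. Subdivide the wire by copy gates, placed first in rounds
$$i+(\rho\bmod2^b),\qquad b=0,\dots,\ell,$$
and then in rounds
$$j-\big((j-i-\rho)\bmod2^b\big),\qquad b=\ell,\dots,0.$$
The last hop carries the original coefficient. Every hop now spans zero rounds or a power of two, and there are no parallel wires.

The probability that $\rho\bmod2^b=k$ is nonincreasing in $k$, so it is at most $1/(k+1)$. The same holds for $j-i-\rho$. Since degrees are bounded, each round receives $O(\log^2S)$ gates in expectation. Each wire contributes at most $2\ell+2$ of them. A Chernoff bound and a union bound give a choice with $O(\log^2S)$ gates in every round. Number the gates within each round topologically, and call these numbers *slots*.

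**Gates and wires.** Create a lane for each triple consisting of a slot, an activation and a role. The role records whether a gate is an input or an output of a block, and if so for which matrix. Block outputs have identity activation. Order the lanes by slot, and turn on exactly the cells occupied by gates.

The *type* of a wire consists of its source lane, target lane, span and coefficient. There are $\mathrm{polylog}(S)$ types. For each type that occurs, insert an identity lane just after the source lane. It copies the source lane at lag zero, and the target lane reads it with the given span and coefficient. Turn it on exactly in the rounds in which a wire of this type starts. This reproduces precisely the wires of the program.

**Blocks.** For each $N\times N$ matrix $(\gamma_{q-p})_{q,p}$, let each of its output lanes read each of its input lanes with weight $\gamma_{k-N}$ at lag $k\in[2N-1]$.

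Consider a block in rounds $t+1,\dots,t+2N$. Its $q$-th output reads its $p$-th input at lag $N+q-p$, with the correct weight. These filters reach back no further than round $t-N+2$. The inputs of earlier blocks with the same matrix lie in rounds at most $t-N$, so they contribute nothing. ∎

### D.3 Proof of the upper bound in Theorem 3

**Removing the forest weights.** Take the partition of Lemma 5 and discard empty classes. ReLU is positively homogeneous, so we may rescale each gate $v$ by a factor $\rho_v>0$, keeping the output gate fixed. This replaces $a_{uv}$ by $a_{uv}\rho_v/\rho_u$. Since $F$ is a forest, the factors can be chosen to put all its weights in $\{0,\pm1\}$.

**Multiplying by a whole class.** Let $N_j$ be $|E_j|$ rounded up to a power of two. Let $\Delta_j$ be the $N_j\times N_j$ diagonal matrix of the weights in $E_j$, padded with zeros. If $\Phi$ is the unnormalized Fourier matrix of order $N_j$, then
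$$\Delta_j=\Phi\,\Gamma_j\,\overline\Phi$$
for a circulant matrix $\Gamma_j$. Represent complex numbers by pairs of reals. Multiplication by $\Gamma_j$ then takes four Toeplitz blocks, which use its real and imaginary parts.

The two fast Fourier transforms take $O(N_j\log(2N_j))$ additions and multiplications by $N_j$-th roots of unity. Each such root is a product of at most $\log_2N_j$ of the numbers $e^{2\pi i/2^b}$ with $b\le\log_2N_j$.

Hence multiplication by $\Delta_j$ has a program of size $O(N_j\log^2s)$. Its wire coefficients lie among $\pm1$, $\pm\cos(2\pi/2^b)$ and $\pm\sin(2\pi/2^b)$. Over all classes, there are $O(\log s)$ coefficients and $O(\log s)$ Toeplitz matrices.

**Scheduling.** Give forest edges length $1$, and give edges of $E_j$ length $N_j$. Let $\tau(v)$ be the greatest length of a path ending at $v$. Let $\Lambda$ be its value at the output, which is its maximum. By Lemma 5,
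$$\Lambda\le s+2\sum_j|E_j|D_j=\tilde O(m+\mu(G)).$$
For each $(u,v)\in E_j$, the interval $[\tau(u),\tau(v))$ contains a multiple of $N_j$. Assign the edge to one such multiple.

The program runs in phases $t=0,\dots,\Lambda$, and stops when it reaches the output. In phase $t$, it first evaluates the gates with $\tau(v)=t$. Then, for each $j$ with $N_j\mid t$, it applies $\Delta_j$ to a vector indexed by $E_j$ and the padding. This vector holds $C_u(x)$ at each edge $(u,v)$ assigned to $t$, and zero elsewhere. Every product $a_{uv}C_u(x)$ is therefore available before $v$ is evaluated.

Class $j$ is used at most $2\Lambda/N_j$ times. Large fan-in and fan-out are reduced by trees of identity gates placed outside the blocks, at a constant-factor cost. The program thus has size
$$O(m+\Lambda\log^3s)=\tilde O(m+\mu(G)),$$
and it uses only ReLU and identity activations. Lemma 7, Lemma 6(1) and Observation 1 complete the proof. ∎

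## Appendix E. Proofs from Sections 4 and 5

*Proof of Corollary 1.* A union of $r$ paths has at most $\min\{m,rL\}$ edges, so $\mu(G)\le mL$.

In the fully connected case, put $m_\ell=W_\ell W_{\ell+1}$ and $Z=\sum_{\ell<L}\sqrt{m_\ell}$. Every cycle uses an edge between hidden layers. Hence a union of $r$ paths has $\nu\le\sum_\ell\min\{r,m_\ell\}\le\sqrt r\,Z$. This gives $\mu(G)\le Z^2$, and also $m\le2Z^2$.

Conversely, group the indices $\ell$ by parity and by $\lceil\log_2m_\ell\rceil$. Some group contributes $\Omega(Z/\log s)$ to $Z$. Let $r$ be the common value of $2^{\lceil\log_2m_\ell\rceil}$ in this group. No two of its indices are consecutive, so $r$ paths cover all the corresponding edges. Each index supplies at least $m_\ell/9\ge\sqrt{rm_\ell/2}/9$ edge-disjoint four-cycles. Thus $\mu(G)=\Omega(Z^2/\log^2s)$. Apply Theorem 3. ∎

*Proof of Corollary 2.* Running the predictor for $T$ steps is an $h$-lane ReLU recurrence, with one lane per gate. Its forcing terms are bounded and linear in $\psi(x)$. Lemma 6(1) turns it into a recurrence (1) with the same feature map and $O(h^2T)$ steps. Apply Theorem 2(1). ∎

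*Proof of Theorem 4.* Compute each edge product as
$$a_{uv}C_u=\tfrac14(C_u+a_{uv})^2-\tfrac14(C_u-a_{uv})^2.$$
The weight now appears only as a bias. After reducing fan-in and fan-out, we obtain a program of size $O(m)$, with wire coefficients in $\{1,\pm\frac14\}$ and no blocks. Apply Lemma 7, Lemma 6(2) and Observation 1. ∎

*Proof of Theorem 5.* Let $q=\lfloor(s+1)/3\rfloor$, let $M$ be a large integer, and put $N=q^2M$. Write each $z\in\{0,\dots,N-1\}$ as $z=(iq+j)M+\rho$, with $0\le i,j<q$ and $0\le\rho<M$. For a $q\times q$ array $\theta$ with entries in $[M]$, define
$$f_\theta(z)=\mathbb 1[\rho\ge\theta_{ij}].$$
These are $M^{q^2}$ distinct functions.

Each is computed from $z$ by $3q-1\le s$ threshold gates. First compute $\mathbb 1[z\ge kqM]$ for $1\le k<q$. Every function of $i$ is affine in these gates. Next compute $\mathbb 1[z-iqM\ge kM]$ for $1\le k<q$, which does the same for $j$. Finally, take the OR of the $q$ gates
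$$\mathbb 1\big[\rho-\theta_{ik}-M\cdot\mathbb 1[j\ne k]\ge0\big],\qquad0\le k<q.$$
Let $C_\theta$ be this circuit with $z=x_1+\dots+x_n$.

Suppose that a threshold recurrence with affine forcing terms and $T<q^2/3$ steps computes $C_\theta$. Color each subset of $[n]$ by the trajectory in $\{0,1\}^T$ on its indicator vector. If $n$ is large enough in terms of $q$ and $M$, Ramsey's theorem gives $U\subseteq[n]$ of size $N$ such that the color of a subset of $U$ depends only on its size.

The real inputs that produce a given trajectory form an intersection of halfspaces, which is convex. Averaging over the subsets of $U$ of size $z$ shows that the real input $(z/N)\mathbf 1_U$ produces their common trajectory. Therefore $f_\theta$ is computed by a recurrence
$$y_t=\mathbb 1\Big[b_tz+b'_t+\sum_{k<t}w_ky_{t-k}\ge0\Big].$$

The function computed by such a recurrence is determined by the signs of at most $N2^T$ linear forms in $3T$ parameters. By Fact 3, all lengths $T<q^2/3$ together give only $O_q(M^{q^2-1})$ functions. For large $M$ this is less than $M^{q^2}$. Hence some $C_\theta$ requires at least $q^2/3=\Omega(s^2)$ steps. ∎
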